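# Domain Transformed Detection in Sensor Networks with Arbitrarily Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the domain transformed Benjamini–Hochberg (DTBH) procedure of Ermis and Saligrama in a sensor network (SNET) whose Gaussian noise has an arbitrary, unknown correlation across sensors. We treat likelihood ratios with bounded level sets, as in the Gaussian example and the simulations of that work. We first show that DTBH can violate its false discovery rate (FDR) constraint. We then replace its last crossing by a crossing that maximizes an explicit potential. The new procedure has FDR at most $\gamma m_0/m$ for every network size and every correlation among the null sensors, provided they are independent of the remaining sensors. A similar bound holds when all sensors are correlated. It retains every detection that DTBH makes at level $c\gamma$, where $c>0$ does not depend on the network size, the correlation or $\gamma$. For scalar zero-mean observations $c=8/27$. Finally, we show that under residual interference a constant loss is unavoidable, and that the worst-case FDR of DTBH itself has order $\gamma\log(1/\gamma)$.

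## 1 Introduction

Sensors that share an environment also share noise. Their correlation is hard to learn, since estimating it requires the exchange of raw data that an energy constrained SNET is built to avoid. A detection rule should therefore be reliable without knowing it.

Ermis and Saligrama [6, 7] pose the detection of localized objects as a multiple testing problem. Each sensor applies a *domain transformation*, which replaces its observation by the null probability of the set where the likelihood ratio is at least as large as the observed one. The network then runs the Benjamini–Hochberg (BH) procedure [2]. These authors point out that observations are correlated in their non-ideal sensing model, but their robustness analysis perturbs only the marginal distributions and keeps independence. In this paper we ask what correlation does to domain transformed statistics, and what it costs to protect against it.

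The available tools do not settle this. First, the transformation folds the observation space around the mode of the likelihood ratio. It is not monotone, so the usual argument for positively correlated Gaussian statistics [3] does not apply. Second, the Benjamini–Yekutieli (BY) correction [3] divides the level by about $\log m$, where $m$ is the number of sensors. When the likelihood ratio is bounded, this drives the detection rate to zero. Third, conditional calibration [8] requires a known dependence structure.

Recent work on unknown Gaussian correlation concerns the usual one-sided and two-sided $p$ values. Dobriban [5] showed that BH can exceed its level $\gamma$, and Lei [11] that the inflation can be of order $\sqrt{\log(1/\gamma)}$. Wei [17] studies uniform convergence of the FDR to zero with $\gamma$. Shang and Guo [14] obtain bounds free of $m$ when correlations decay, and Ramdas [13] constructs valid procedures from the Gaussian correlation inequality. We know of no earlier rule for domain transformed statistics that controls FDR under every Gaussian correlation while losing only a constant factor in the level.

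We develop such a rule from the following observation. Suppose the threshold maximizes a sum of local terms minus a penalty, and perturb the noise in a way that preserves its distribution. On average, the old threshold cannot do better on the new data than it did on the old data. For a small perturbation this inequality involves each sensor separately, so the correlations do not appear in it. We choose the local terms so that it becomes the FDR constraint.

The argument is a relative of Garsia's proof [9] of the maximal ergodic theorem, and of the use of diffusions to bound maximal functions by Stein and Strömberg [15]. Abramovich, Benjamini, Donoho and Johnstone [1] select a crossing by global optimization for the purpose of estimation. Our passage from the main inequality to FDR control is the self-consistency argument of Blanchard and Roquain [4], and can be phrased in terms of compound e-values [10].

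Section 2 gives the model and shows that some loss is necessary. Section 3 develops the procedure, proves FDR control, compares its detections with those of DTBH, and discusses distributed implementation. Section 4 determines how far DTBH itself can fail. The longer proofs are in the appendix.

## 2 Setup

Each sensor $s$ in a set $\mathcal S$ of size $m$ observes $Y_s\in\mathbb R^d$. The unknown sets $\mathcal S_0$ and $\mathcal S_1$, of sizes $m_0$ and $m_1$, contain the sensors under the null hypothesis $H_0$ and the positive hypothesis $H_1$. We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $\omega$ for the area of the unit sphere ($\omega=2$ if $d=1$).

### 2.1 Mathematical Modeling

**Ideal Sensing Model:** For known $\theta\in\mathbb R^d$ and $0<\sigma<1$,

$$H_0:\ Y_s=n_s,\quad n_s\sim N(0,I),\qquad\qquad H_1:\ Y_s=\theta+\nu_s,\quad \nu_s\sim N(0,\sigma^2I).$$

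The Gaussian example of [6, Section 3] has $d=1$ and $\theta=0$. The simulations there have $\theta=2.8$. The likelihood ratio $\ell(y)$ is a decreasing function of $|y-\mu|$, where

$$\mu=\frac{\theta}{1-\sigma^2},\qquad \ell(\mu)=\sigma^{-d}\exp\frac{|\theta|^2}{2(1-\sigma^2)} .$$

The domain transformed $p$ value is therefore

$$p_s=P(|Y_s-\mu|),\qquad P(r)=\int_{|y-\mu|\le r}\varphi(y)\,dy .$$

**Non-Ideal Sensing Model:** A null sensor also receives a residual signal, so that $Y_s=\xi_s+n_s$. The offsets $\xi_s$ are unknown constants with $|\xi_s|\le\epsilon$, and $\epsilon$ is known. The ideal model is the case $\epsilon=0$, and we treat the two together.

**Dependence:** We consider two conditions. In both, the cross-covariances are unknown and arbitrary, and the joint covariance may be singular.

- **(A)** The vectors $n_s$, $s\in\mathcal S_0$, are jointly Gaussian and independent of $(Y_s:s\in\mathcal S_1)$. The dependence within $\mathcal S_1$ is unrestricted.
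- **(B)** All the noise vectors $n_s$ and $\nu_s$ are jointly Gaussian.

### 2.2 Formulation and Objective

Let $R$ be the number of sensors declared positive, $V$ the number of these in $\mathcal S_0$, and $T$ the number of undeclared sensors in $\mathcal S_1$. Then $FDR=E\{V/R\}$, with $0/0=0$ throughout. At level $\gamma\in(0,1)$, DTBH finds the largest $k$ such that at least $k$ sensors have $p_s\le\gamma k/m$, and declares those sensors.

We say that a rule *retains* DTBH at a given level if it always declares every sensor that DTBH declares at that level. We seek a rule with $FDR\le\gamma$ that retains DTBH at level $c\gamma$ for a constant $c$. In the non-ideal model this constant cannot be close to one.

**Theorem 2.1** *Let $d=1$, $\theta=0$, $\epsilon>0$ and $c>12/(11+\sqrt{61})\approx0.638$. There is an $m$ such that, for all small $\gamma$, no rule with $FDR\le\gamma$ on all networks satisfying (A) retains DTBH at level $c\gamma$. The same holds for (B).*

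Proof: See appendix. ∎

## 3 FDR Control and the Dominant Crossing

**Shortcoming of the Last Crossing:** Three sensors suffice to invalidate DTBH, even in the ideal model.

**Example:** Let $d=1$, $\theta=\epsilon=0$ and $m=m_0=3$. For independent standard Gaussians $Z_1,Z_2$, take $n_1=Z_1$ and $n_{2},n_3=(\sqrt{35}Z_2\pm Z_1)/6$. Then $FDR-\gamma=E\Delta$, where

$$\Delta=1\{R>0\}-\sum_s1\{p_s\le\gamma/3\}.$$

In units of $P^{-1}(\gamma/3)$ the observations have the form $x$ and $y\pm x/6$. As $\gamma\to0$ the three thresholds tend to $1,2,3$. The variable $\Delta$ vanishes unless two $p$ values are at most $\gamma$, which confines $(x,y)$ to a bounded set. On that set the density of $(x,y)$ is $(1+o(1))\gamma^2/(6\sqrt{35})$.

Put $D=|x|/3$. In the limit, $\int\Delta\,dy$ equals $-4$, $2-D$, $D-2$ and $4-D$ for $D$ in $[0,\frac13]$, $(\frac13,1]$, $(1,3]$ and $(3,4]$ respectively, and vanishes for $D>4$. Hence $\iint\Delta\,dx\,dy=1/3$, and

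$$FDR=\gamma+\frac{\gamma^2}{18\sqrt{35}}+o(\gamma^2).\qquad∎$$

This excess is small. Section 4 shows that in the non-ideal model $FDR/\gamma$ is unbounded.

### 3.1 Dominant Crossing Procedure

Let $b=|\mu|+\epsilon$ and $\varphi_*=\max_{|\xi|\le\epsilon}\varphi(\mu-\xi)$. At distance $\rho$ from $\mu$, every null density is at most $\varphi_*e^{b\rho-\rho^2/2}$. Accordingly define

$$Q(r)=\varphi_*\,\omega\int_0^r\rho^{d-1}e^{b\rho-\rho^2/2}\,d\rho,\qquad q_s=Q(|Y_s-\mu|).$$

Then $q_s\ge p_s$. If $b=0$ then $Q=P$, and if $b>0$ then $1<Q(\infty)<\infty$. We ignore the event of probability zero that some $q_s$ vanishes.

For $0\le t\le\gamma$ put

$$W(t)=\int_0^{Q^{-1}(t)}\frac{Q(\rho)}{Q'(\rho)}\,d\rho .$$

With $\beta=2/d$ and $r=Q^{-1}(t)$ we have

$$W'(t)=t^{\beta-1}w(t),\qquad w(t)=Q(r)^{2-\beta}/Q'(r)^2. \tag{1}$$

The function $w$ extends to a positive continuous function on $[0,\gamma]$.

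The *dominant crossing* (DC) procedure at level $\gamma$ is as follows:

1. Form the discounted count
$$N(t)=\sum_{s:\,q_s<t}\Big(1-\frac{W(q_s)}{W(t)}\Big).$$
2. Find the largest maximizer $t^*\in[0,\gamma]$ of
$$J(t)=\int_0^t\Big(N(v)-\frac{mv}{\gamma}\Big)\frac{W(v)}{v^2}\,dv .$$
3. Declare the sensors with $q_s<t^*$.

For $d=1$ and small $t$, the weight of a sensor in $N(t)$ is approximately $1-(q_s/t)^2$. Thus only sensors near the threshold are discounted appreciably.

**Proposition 3.1** *If $t^*>0$ then $R\ge N(t^*)=mt^*/\gamma$. In particular $V/R\le(\gamma/m)\,V/t^*$.*

Proof: The function $J$ is continuously differentiable on $(0,\gamma]$, and $J'(\gamma)<0$ because $N(\gamma)<m$. A positive maximizer is therefore interior, so $J'(t^*)=0$. Each weight in $N$ is at most one. ∎

### 3.2 FDR Control under Arbitrary Correlation

For a fixed threshold $t$, a null sensor satisfies $\Pr\{q_s<t\}/t\le1$. The next lemma shows that the sum of these inequalities remains true at the random threshold $t^*$.

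**Lemma 3.2** *Let $\mathcal G\subset\mathcal S$. Suppose the observations outside $\mathcal G$ are deterministic and different from $\mu$. Suppose those in $\mathcal G$ are jointly Gaussian, where $Y_s\sim N(\alpha_s,\sigma_s^2I)$ has density $g_s$ and*

$$0<\sigma_s\le1,\qquad|\mu-\alpha_s|\le\sigma_s^2b. \tag{2}$$

*Then*

$$E\sum_{s\in\mathcal G}\sigma_s^2\,\frac{1\{q_s<t^*\}}{t^*}\ \le\ \sum_{s\in\mathcal G}\sigma_s^2\,\frac{g_s(\mu)}{\varphi_*}.$$

Proof: **(1)** We first write $J$ as a sum of regular local terms minus a penalty. Fix $\eta\in(0,\gamma)$. Set $U_t=0$ for $t<\eta$, and for $\eta\le t\le\gamma$ set

$$U_t(\rho)=\int_\rho^\infty\frac{\min\{1,Q(v)/\eta\}-\min\{1,Q(v)/t\}}{Q'(v)}\,dv .$$

Then $U_t'\le0$. The ratio $Q/Q'$ is smooth on $[0,\infty)$ and vanishes at zero. Hence $u_t(y)=U_t(|y-\mu|)$ has a Lipschitz gradient, and it has compact support. Define

$$J_\eta(t;Y)=\sum_{s\in\mathcal S}u_t(Y_s)-\frac m\gamma\int_0^t\frac{W(v)}v\,dv .$$

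This function is bounded and jointly continuous. Its largest maximizer $t_\eta=t_\eta(Y)$ in $[0,\gamma]$ is upper semicontinuous in $Y$, hence measurable.

If $\eta\le q_s<t$, then Fubini's theorem and the substitution $v=Q(\rho)$ give

$$\int_{q_s}^t\frac{W(v)-W(q_s)}{v^2}\,dv=\int_{q_s}^tW'(v)\Big(\frac1v-\frac1t\Big)dv=u_t(Y_s).$$

If $q_s\ge t$ then $u_t(Y_s)=0$. So on the event $\mathcal E_\eta=\{\min_sq_s\ge\eta\}$ we have $J_\eta=J$ and $t_\eta=t^*$.

**(2)** Let $L_su=\sigma_s^2\Delta u-(y-\alpha_s)\cdot\nabla u$ be the Ornstein–Uhlenbeck generator of sensor $s$, where $\Delta$ is now the Laplacian. Write $y=\mu+\rho e$ with $|e|=1$. By (2),

$$(y-\alpha_s)\cdot e\ \ge\ \rho-|\mu-\alpha_s|\ \ge\ \sigma_s^2(\rho-b).$$

Since $U_t'\le0$, for almost every $y$ we obtain

$$L_su_t\ \ge\ \sigma_s^2\Big[U_t''+\Big(\frac{d-1}\rho+b-\rho\Big)U_t'\Big]=\sigma_s^2\,\frac{(Q'U_t')'}{Q'}\ \ge\ \sigma_s^2\,\psi_t(y), \tag{3}$$

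where

$$\psi_t(y)=\frac{1\{t\ge\eta,\ Q(\rho)<t\}}t-\frac{1\{Q(\rho)\le\eta\}}\eta .$$

The function $\psi_t$ is lower semicontinuous in $y$, and $|\psi_t|\le1/\eta$.

**(3)** Let $Y'$ be an independent copy of $Y$. For $h>0$ and $s\in\mathcal G$ put

$$Y^h_s=\alpha_s+e^{-h}(Y_s-\alpha_s)+\sqrt{1-e^{-2h}}\,(Y'_s-\alpha_s),$$

and leave the other observations unchanged. By joint Gaussianity, $Y^h$ has the same distribution as $Y$. Therefore, with $t_\eta$ computed from $Y$,

$$E\,J_\eta(t_\eta;Y^h)\le E\max_tJ_\eta(t;Y^h)=E\,J_\eta(t_\eta;Y).$$

The penalties and the deterministic terms cancel, leaving

$$\sum_{s\in\mathcal G}E\{u_{t_\eta}(Y^h_s)-u_{t_\eta}(Y_s)\}\le0. \tag{4}$$

Given $Y$, the threshold $t_\eta$ is fixed, and $Y_s^h$ is distributed as the diffusion with generator $L_s$ started at $Y_s$ and run for time $h$. Dynkin's formula gives

$$E\{u_{t_\eta}(Y_s^h)-u_{t_\eta}(Y_s)\mid Y\}=\int_0^hE\{L_su_{t_\eta}(Y_s^v)\mid Y\}\,dv .$$

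The formula applies to $u_t$ by mollification, because its second derivatives are bounded and $Y_s^v$ has a conditional density for $v>0$. Combining it with (3) and (4),

$$\sum_{s\in\mathcal G}\sigma_s^2\,E\Big\{\frac1h\int_0^h\psi_{t_\eta}(Y_s^v)\,dv\Big\}\le0 .$$

We have $Y_s^v\to Y_s$ as $v\to0$. Lower semicontinuity and Fatou's lemma now give $\sum_{s\in\mathcal G}\sigma_s^2E\,\psi_{t_\eta}(Y_s)\le0$.

**(4)** On $\mathcal E_\eta$, the inequality $q_s<t^*$ forces $t_\eta=t^*>\eta$. Hence

$$E\Big\{1_{\mathcal E_\eta}\sum_{s\in\mathcal G}\sigma_s^2\,\frac{1\{q_s<t^*\}}{t^*}\Big\}\le\sum_{s\in\mathcal G}\sigma_s^2\,\frac{\Pr\{q_s\le\eta\}}\eta .$$

Let $\eta\downarrow0$. Monotone convergence applies on the left, and on the right $\Pr\{q_s\le\eta\}/\eta\to g_s(\mu)/\varphi_*$. ∎

**Theorem 3.3** *For every $m$ and every $\gamma\in(0,1)$, the DC procedure satisfies the following.*

**a)** *Under (A), $FDR\le\gamma m_0/m$.*

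**b)** *Under (B), $FDR\le\gamma(m_0+\kappa m_1)/m$, where $\kappa=\sigma^2\ell(\mu)$.*

Proof: **a)** Condition on the observations in $\mathcal S_1$, and apply Lemma 3.2 with $\mathcal G=\mathcal S_0$, $\alpha_s=\xi_s$ and $\sigma_s=1$. Condition (2) holds and $g_s(\mu)\le\varphi_*$. Thus $E\{V/t^*\}\le m_0$, and Proposition 3.1 gives the claim.

**b)** Take $\mathcal G=\mathcal S$. A positive sensor satisfies (2) because $\mu-\theta=\sigma^2\mu$. Since $\varphi_*\ge\varphi(\mu)$, it contributes at most $\kappa$ to the right side of the lemma. Dropping its nonnegative contribution to the left side gives $E\{V/t^*\}\le m_0+\kappa m_1$. ∎

We have $\kappa\le1$ when $\theta=0$ and $d\le2$. For $d=1$ this also holds for any $\theta$ once $\sigma$ is small enough. In these cases $FDR\le\gamma$ under (B). Otherwise it suffices to run the procedure at level $\gamma/\kappa$, which is again a constant loss.

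### 3.3 Performance Comparisons

Define

$$I(C)=\int_1^Cy^{\beta-1}\Big(\frac1y-\frac1C\Big)dy,\qquad c_d=\max_{C>1}\ \beta^2C^{-\beta}I(C).$$

Then $c_1=\max_C2(C-1)^2/C^3=8/27$ and $c_2\approx0.162$. Also let

$$K=\sup_{0<v\le v'\le\gamma}\frac{w(v)}{w(v')},\qquad\Lambda=\sup_{0<P(r)\le\gamma}\frac{Q(r)}{P(r)},\qquad c=\frac{c_d}{K\Lambda}.$$

The next result is deterministic, so it holds under any dependence.

**Theorem 3.4** *Consider the DC procedure at level $\gamma$.*

**a)** *It retains DTBH at level $c\gamma$.*

**b)** *If $k\ge1$ sensors have $p_s\le\lambda c\gamma k/m$ for some $\lambda\in(0,1]$, then $t^*\ge(1-K\lambda^{2/d})\,\gamma k/m$.*

**c)** *The constant $c_*=\inf_{0<\gamma<1}c$ is positive and depends only on $d$, $|\mu|$ and $\epsilon$. If $\theta=0$ and $\epsilon=0$, then $c=c_d$ for all $\gamma$. If $\theta=0$ or $\epsilon=0$, then $c\to c_d$ as $\gamma\to0$.*

Proof: See appendix. ∎

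By part (b), the constant loss disappears for strong signals. If $k$ sensors lie far below the BH threshold $\gamma k/m$, then $t^*$ is at least nearly that large.

**Corollary 3.5** *If $m_1\ge1$, then under any dependence*

$$E\{T\}/m_1\le2\Pr\{p_s>c\gamma m_1/(2m)\mid H_1\}.$$

Proof: Let $B$ count the positive sensors with $p_s>c\gamma m_1/(2m)$. If $B\le m_1/2$, then DTBH at level $c\gamma$ declares all the other positive sensors, so $T\le B$. Otherwise $T\le m_1<2B$. ∎

This bound depends on the network only through the object density $m_1/m$. In contrast, the BY threshold never exceeds $\gamma/\log m$, so its detection rate is at most $\ell(\mu)\gamma/\log m$, which tends to zero.

**Other Positive Distributions:** Theorem 3.3(a) holds for any continuous distribution under $H_1$. Parts (a) and (b) of Theorem 3.4 use only that $q_s\le\Lambda p_s$ whenever $p_s\le\gamma$.

Suppose a likelihood ratio is $C^2$ near a maximizer $\mu$, with negative definite Hessian there. Suppose also that its supremum outside each neighborhood of $\mu$ is less than $\ell(\mu)$. By Taylor's theorem, $\{\ell\ge\ell(y)\}$ contains a ball about $\mu$ whose radius is a fixed multiple of $\min\{1,|y-\mu|\}$. Hence $q_s/p_s$ is bounded. Under (A), FDR control with a constant loss therefore extends to the domain transformation of every such likelihood ratio.

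### 3.4 Distributed Detection

**Proposition 3.6** *Every DC detection is a DTBH detection at the same level, and $t^*$ is determined by the values $q_s$ of the DTBH detections.*

Proof: Let $\hat R$ be the number of DTBH detections. Suppose $N(t)\ge mt/\gamma>0$, and let $k=\#\{s:p_s<t\}$. Then $t\le\gamma k/m$, so $k\le\hat R$ and $t\le\gamma\hat R/m$. Thus $J$ is strictly decreasing beyond $\gamma\hat R/m$. Up to that point it involves only sensors with $p_s\le q_s<\gamma\hat R/m$. ∎

Consequently, any broadcast algorithm in which all DTBH detections announce themselves also implements DC with the same number of messages. Each message must carry $q_s$ rather than a single bit.

## 4 Robustness of DTBH to Correlation

The new procedure also yields bounds for DTBH that are free of the network size.

**Theorem 4.1** *Suppose the null noise vectors are jointly Gaussian. The positive observations may depend on them in any way. Then DTBH at level $\gamma$ satisfies the following.*

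**a)** *If $m_1=0$, then $\Pr\{R>0\}\le\gamma/c_*$.*

**b)** *If $x=\gamma m_0/(c_*m)\in(0,1]$, then $FDR\le x\,(1+\log(1/x))$.*

Proof: **a)** We may assume $\gamma<c_*$. By Theorem 3.4, a DTBH detection forces a DC detection at level $\gamma/c_*$. By Theorem 3.3(a), the latter has probability at most $\gamma/c_*$.

**b)** We use the linking argument of Su [16]. If $V/R\ge y>0$, then $V$ null sensors have $p_s\le\gamma R/m\le\gamma V/(my)$. So DTBH applied to $\mathcal S_0$ alone, at level $\gamma m_0/(my)$, makes a detection. By part (a), $\Pr\{V/R\ge y\}\le\min\{1,x/y\}$. Integrate over $y\in(0,1]$. ∎

In the non-ideal model the logarithm cannot be removed, even when the positive sensors are independent of the null sensors.

**Theorem 4.2** *Let $d=1$, $\theta=0$, $0<\epsilon\le1$ and $\sigma=\gamma\le\epsilon/24$. There is a network satisfying (A), in which all null sensors share one noise variable, such that DTBH has*

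$$FDR\ge\frac{\gamma}{108}\Big(\Big\lfloor\log_2\frac{\epsilon}{3\gamma}\Big\rfloor-2\Big).$$

Proof: See appendix. ∎

Here the offsets only make the null $p$ values stochastically larger, so with independent noise DTBH would be valid. On the same correlated network the DC procedure has $FDR\le\gamma m_0/m$. For $\theta=0$ the constant $c_*$ does not depend on $\sigma$. So for $d=1$, $\theta=0$ and fixed $\epsilon>0$, the worst FDR of DTBH over $\sigma$ and over networks satisfying (A) has order $\gamma\log(1/\gamma)$.

In that same model, Theorems 2.1, 3.3 and 3.4 place the best retention constant for small $\gamma$ between $8/27$ and $0.638$. We have not determined its value, nor whether the inflation of DTBH is bounded when $\epsilon=0$. Our results also do not cover $\sigma\ge1$, where the level sets are unbounded.

## 5 Appendix

**Proof of Theorem 2.1** For a measure $\nu$ on $\mathbb R$ let $M\nu(z)=\sup_{r>0}\nu([z-r,z+r])/(2r)$. Melas [12] proved that the smallest $C$ such that $\lambda\,|\{Mf>\lambda\}|\le C\|f\|_1$ for all nonnegative $f\in L^1(\mathbb R)$ and all $\lambda>0$ is $(11+\sqrt{61})/12$. After normalizing and dilating, we obtain a probability density $f$ with $|\{Mf>1\}|>1/c$.

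Take empirical measures converging weakly to $f$. At each point of $\{Mf>1\}$ their maximal functions eventually exceed one. By Fatou's lemma there are points $x_1,\dots,x_m$ with empirical measure $\nu$ such that the bounded set $B=\{M\nu>1\}$ has $|B|>1/c$.

Let $\lambda=c\gamma/\varphi(0)$. Let all sensors be null, with $Y_s=Z-\lambda x_s$ for one standard Gaussian $Z$. For small $\gamma$ the offsets are at most $\epsilon$, and both (A) and (B) hold. If $Z\in\lambda B$, then for some $r$ there are $k>2rm$ sensors with $|Y_s|\le\lambda r$. These satisfy

$$p_s\le2\varphi(0)\lambda r<c\gamma k/m,$$

so DTBH at level $c\gamma$ makes a detection. Any rule retaining it therefore has

$$FDR\ge\Pr\{Z\in\lambda B\}=(1+o(1))\,c\gamma|B|>\gamma.\qquad∎$$

**Proof of Theorem 3.4** The function $C^{-\beta}I(C)$ vanishes at $1$ and at $\infty$. Let $C$ be a maximizer. Since $I'(C)=(C^\beta-1)/(\beta C^2)$, stationarity gives $c_dC=1-C^{-\beta}<1$.

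**a)** Suppose DTBH at level $c\gamma$ declares $k\ge1$ sensors. They have $q_s\le\tau$, where $\tau=c_d\gamma k/(Km)$. Put $t_1=C\tau$, so that $\tau<t_1\le\gamma k/m$. For every $t\le\tau$,

$$J(t_1)-J(t)\ \ge\ k\int_\tau^{t_1}\frac{W(v)-W(\tau)}{v^2}\,dv-\frac m\gamma\int_0^{t_1}\frac{W(v)}v\,dv\ =\ \int_0^{t_1}W'(v)F(v)\,dv,$$

where

$$F(v)=k\Big(\frac1v-\frac1{t_1}\Big)1\{v>\tau\}-\frac m\gamma\log\frac{t_1}v .$$

Clearly $F\le0$ on $(0,\tau]$. Also $F\ge0$ on $(\tau,t_1]$, because $k/t_1\ge m/\gamma$ and $z-1\ge\log z$.

Let $w_0$ be the supremum of $w$ on $(0,\tau]$. Then $w\ge w_0/K$ on $(\tau,t_1]$. Using (1) and $K\ge1$,

$$\begin{aligned}
\frac K{w_0}\int_0^{t_1}W'F\,dv&\ \ge\ k\int_\tau^{t_1}v^{\beta-1}\Big(\frac1v-\frac1{t_1}\Big)dv-\frac{Km}\gamma\int_0^{t_1}v^{\beta-1}\log\frac{t_1}v\,dv\\
&\ =\ k\tau^{\beta-1}\Big(I(C)-\frac{c_dC^\beta}{\beta^2}\Big)\ =\ 0 .
\end{aligned}$$

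Thus $J(t_1)\ge J(t)$ for all $t\le\tau$. The largest maximizer of $J$ therefore exceeds $\tau$, and all $k$ sensors are declared.

**b)** Now $k$ sensors have $q_s\le\lambda\tau$, and the same argument gives $t^*>\tau$. By (1),

$$W(\lambda\tau)=\lambda^\beta\int_0^\tau v^{\beta-1}w(\lambda v)\,dv\le K\lambda^\beta W(\tau).$$

Proposition 3.1 gives $mt^*/\gamma=N(t^*)\ge k(1-K\lambda^\beta)$.

**c)** If $b=0$ then $\Lambda=1$, and

$$rQ'(r)=\int_0^r(d-\rho^2)Q'(\rho)\,d\rho\ge(d-r^2)Q(r).$$

It follows that

$$\frac12\,\frac{\partial}{\partial r}\log w(Q(r))=\Big(1-\frac1d\Big)\frac{Q'(r)}{Q(r)}-\frac{d-1}r+r\ \ge\ \frac rd .$$

Thus $w$ is increasing and $K=1$.

If $b>0$ then $Q(\infty)>1$, so $w$ is positive and continuous on $[0,1]$, and $K$ is bounded in $\gamma$. The ratio $Q/P$ is continuous with finite limits at $0$ and $\infty$, so $\Lambda$ is bounded too. As $\gamma\to0$ we have $K\to1$ and $\Lambda\to\varphi_*/\varphi(\mu)$. The last ratio equals one if $\theta=0$ or $\epsilon=0$. ∎

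**Proof of Theorem 4.2** Put

$$n=\Big\lfloor\log_2\frac\epsilon{3\gamma}\Big\rfloor\ge3,\qquad m_0=4^n,\qquad m_1=4^n-2^n,\qquad\delta=\frac\gamma{2\varphi(0)m}.$$

Then $1/2\le4^n/m\le8/15$. Since $\gamma\le1/24$, the radii $r_k=P^{-1}(\gamma k/m)$ satisfy $k\delta\le r_k\le1.1k\delta$ for $k\le m$.

**(1) Null sensors.** A cluster of level $0$ is a point. A cluster of level $j$ centered at $z$ is the union of two clusters of level $j-1$ centered at $z\pm\frac23 4^j\delta$. It has $2^j$ points, whose distances from $z$ lie between $\frac49 4^j\delta$ and $\frac89 4^j\delta$. Its *core* is the interval of radius $\frac19 4^j\delta$ about $z$.

Place $2^n$ clusters of level $n$ symmetrically about the origin, with consecutive centers $4^{n+1}\delta$ apart. They lie in $[-\epsilon,\epsilon]$, because $2^{n-1}4^{n+1}\delta\le3\cdot2^n\gamma\le\epsilon$. All cores of levels $j\ge1$ are disjoint. The convex hulls of distinct clusters of level $i$ are at least $\frac{20}9 4^i\delta$ apart.

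Label the points $x_s$, and let $Y_s=Z-x_s$ for one standard Gaussian $Z$. Write $V(k)=\#\{s\in\mathcal S_0:|Y_s|\le r_k\}$.

**(2) Positive sensors.** Call $(\gamma(k-1)/m,\gamma k/m]$ the $k$th slot. Mark as empty slot $1$, the slots $4^i+1,\dots,4^i+2^i$ for $0\le i<n$, and all slots beyond $4^n$. Exactly $m_1$ slots remain. In the *planted* configuration, the positive sensors are assigned to these slots by a uniform random bijection, and each $p$ value is uniform in its slot.

A planted $p$ value has density at most $m/(\gamma m_1)\le15/(7\gamma)$. It corresponds to $|Y_s|\le r_{4^n}\le0.74\gamma$. In that range the density of $p_s$ under $H_1$, which equals the likelihood ratio, is at least

$$\gamma^{-1}e^{-0.74^2/2}\ge5/(7\gamma).$$

So the $H_1$ density is one third of the planted density plus two thirds of another probability density. Use the planted configuration with probability $1/3$, and otherwise draw independently from the other density. Give the observations independent uniform signs, and do all of this independently of $Z$. Each positive observation is then $N(0,\sigma^2)$, and (A) holds.

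**(3) The last crossing.** Work in the planted configuration, and let $D(k)$ count the empty slots among the first $k$. Then $D(4^j)=2^j$ for $j\le n$, and $R$ is the largest $k$ with $V(k)\ge D(k)$.

Suppose $Z$ lies in the core of a cluster of level $j$, where $3\le j\le n$. That whole cluster is within $4^j\delta$ of $Z$. Hence $V(4^j)\ge2^j$, so $R\ge4^j$ and $V\ge2^j$.

We claim that $R\le1.2\cdot4^j$. First let $j<i\le n$ and $1.2\cdot4^{i-1}<k\le1.2\cdot4^i$. Since $i-1\ge3$, we have $k\ge4^{i-1}+2^{i-1}$, so $D(k)\ge2^i$. Also $r_k\le1.32\cdot4^i\delta$. The point $Z$ lies in the hull of one half of a cluster of level $i$. The other half is a translate by $\frac43 4^i\delta$, so it contains a point at least that far from $Z$. All other clusters of level $i$ are at distance at least $\frac{20}9 4^i\delta$. Thus $V(k)<2^i\le D(k)$.

Next let $1.2\cdot4^n<k\le m$. Then $r_k<2.2\cdot4^n\delta$, so only one cluster of level $n$ is within reach, and $V(k)\le2^n<D(k)$. This proves the claim, and so $V/R\ge2^{-j}/1.2$.

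**(4) Summation.** There are $4^n2^{-j}$ cores of level $j$, each of length $\frac29 4^j\delta$. The density of $Z$ on them is at least $\varphi(1)$. Level $j$ therefore contributes at least

$$4^n2^{-j}\cdot\frac29\,4^j\delta\cdot\varphi(1)\cdot\frac{2^{-j}}{1.2}\ \ge\ \frac5{108}\,e^{-1/2}\gamma\ \ge\ \frac\gamma{36}$$

to the FDR in the planted configuration. Summing over $j=3,\dots,n$ and multiplying by $1/3$ gives the theorem. ∎

## References

[1] F. Abramovich, Y. Benjamini, D. Donoho, and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34, 2006.

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57, 1995.

[3] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29, 2001.

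[4] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 2008.

[5] E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.

[6] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range sensors. arXiv:cs/0701178, 2007.

[7] E. B. Ermis and V. Saligrama. Distributed detection in sensor networks with limited range multi-modal sensors. arXiv:0809.1900, 2008.

[8] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 50, 2022.

[9] A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14, 1965.

[10] N. Ignatiadis, R. Wang, and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812, 2024.

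[11] L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812, 2026.

[12] A. D. Melas. The best constant for the centered Hardy–Littlewood maximal inequality. *Annals of Mathematics*, 157, 2003.

[13] A. Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

[14] Z. Shang and W. Guo. A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898, 2026.

[15] E. M. Stein and J.-O. Strömberg. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Arkiv för Matematik*, 21, 1983.

[16] W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

[17] Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
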